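\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\avg}{\mathrm{avg}}

\title{A Short Proof of the Hota--Sundaram Existence Theorem\\ for Total Effort Security Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \emph{Total Effort} security games on undirected networks, in which each player perceives her attack probability through an inverse S-shaped weighting function. Hota and Sundaram proved that a pure Nash equilibrium exists under three conditions on the costs and neighborhood sizes, by a four-case analysis of best responses and Brouwer's theorem. We give a short proof that needs only their third condition. One comparison replaces the case analysis, and the minimizer of a known quadratic potential is then an equilibrium. For identical players, we also give direct proofs of their results on network structure, under their convexity assumption on the derivative of the weighting function. Their bound on the average attack probability needs a further hypothesis, that no player's target investment exceeds one. This hypothesis appears in their supporting proposition but not in their theorem, and we show that it cannot be omitted.
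\end{abstract}

\section{Introduction}

In an interdependent security game, the protection that one player buys also lowers the risk borne by others \citep{kunreuther2003}. The \emph{Total Effort} model \citep{varian2004,grossklags2008} is a basic instance. When it is played on a network, the attack probability at a node is one minus the average investment of that node and her neighbors.

\citet{hota2018}, extending \citet{hota2015}, analyzed this model for players who overweight small probabilities and underweight large ones. The utilities of such players need not be quasiconcave, so the usual existence theorems do not apply directly. The main existence theorem of \citet[Theorem~1]{hota2018} provides a pure Nash equilibrium (PNE) on any graph, with player-specific weighting functions and costs, under three conditions on the parameters (Assumption~\ref{as:cost} below).\footnote{All references to the statements and numbering of \citet{hota2018} are to the arXiv version.} The difficulty lies in determining the best response. Their argument distinguishes four positions of the interval of attack probabilities that a player can reach. In the last position it compares three candidate investments, using a concavity estimate and the monotonicity of an auxiliary function.

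The purpose of this paper is to prove the theorem without that analysis. Let $d$ be the number of nodes in a player's neighborhood, herself included. Whatever her neighbors do, a player whose attack probability is below $1/d$ can raise it to exactly $1/d$ by investing less. Under the third condition, this one deviation improves on every point of the range that obstructs quasiconcavity. The best response follows at once, and the first two conditions are never used.

This comparison is the new step. For the passage from best responses to an equilibrium we use the quadratic potential of \citet{bramoulle2014}, which is a best-response potential in the sense of \citet{voorneveld2000}; see also \citet{bayer2019} for heterogeneous players. We verify the one property of it that we need, so the existence proof rests only on one-variable calculus and the extreme value theorem.

We then turn to the results of \citet{hota2018} on network structure, which concern identical players and assume that the derivative of the weighting function is convex where it increases. Their bound on the average attack probability needs no formula for the best response, and the extremal property of the star follows from one chord inequality. The bound does need a hypothesis that their Proposition~6 contains and their Theorem~2 leaves out. We prove it under that hypothesis, and Example~\ref{ex:counter} shows that it can fail otherwise.

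\section{Probability Weighting}

A weighting function is a continuous map $w:[0,1]\to[0,1]$ with $w(0)=0$, where $w(x)$ is the perceived size of the true probability $x$. The following is the part of Assumption~1 of \citet{hota2018} that we use.

\begin{assumption}\label{as:shape}
The function $w$ is continuously differentiable on $(0,1)$. For some $x_{\min}\in(0,1)$, the derivative $w'$ is strictly decreasing on $(0,x_{\min}]$ and strictly increasing on $[x_{\min},1)$, and it tends to infinity at $0$ and at $1$.
\end{assumption}

For their results on network structure, they add the next assumption. Our proofs use only its second part, and only in Section~\ref{sec:network}.

\begin{assumption}\label{as:convex}
On $(x_{\min},1)$, (1) $w''(x)/w'(x)<1/(1-x)$, and (2) $w'$ is strictly convex.
\end{assumption}

A standard example is the function $w(x)=\exp(-(-\ln x)^\alpha)$ of \citet{prelec1998}, with $\alpha\in(0,1)$.

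\section{Interdependent Security Games}

The players are the nodes $1,\dots,n$ of a simple undirected graph with edge set $\mathcal E$. Let $d_i$ be one plus the degree of node $i$. Player $i$ has a weighting function $w_i$ satisfying Assumption~\ref{as:shape}, a unit cost $c_i\ge0$ and a loss $L_i>0$. She chooses an investment $s_i\in[0,1]$, and $\bar s_{-i}$ denotes the sum of her neighbors' investments. In the \emph{Total Effort} game, her true attack probability and her utility are
\[
p_i=1-\frac{s_i+\bar s_{-i}}{d_i},\qquad u_i=-L_iw_i(p_i)-c_is_i .
\]
A \emph{best response} is a value of $s_i$ that maximizes $u_i$ when the other investments are fixed. A PNE is a profile in which every investment is a best response.

We regard the player as choosing $p_i$ rather than $s_i$. Her choices form the interval
\[
I_i=\Big[1-\frac{1+\bar s_{-i}}{d_i},\;1-\frac{\bar s_{-i}}{d_i}\Big]\subseteq[0,1].
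\]
Since she has $d_i-1$ neighbors, $\bar s_{-i}\le d_i-1$, and so
\begin{equation}\label{eq:reach}
\max I_i\ge 1/d_i .
\end{equation}
Put
\[
\lambda_i=\frac{d_ic_i}{L_i},\qquad F_i(x)=w_i(x)-\lambda_ix .
\]
Then $u_i=-L_iF_i(p_i)-c_i(d_i-\bar s_{-i})$. Hence \emph{best responses correspond to minimizers of $F_i$ on $I_i$}.

If $\lambda_i>\min w_i'$, the equation $w_i'(x)=\lambda_i$ has exactly two solutions $V_i<X_i$, one on each side of the minimizer of $w_i'$. Otherwise we set $V_i=X_i=0$. In both cases, the sign of $F_i'=w_i'-\lambda_i$ shows that
\begin{equation}\label{eq:shape}
F_i\text{ is strictly increasing on }[0,V_i]\text{ and on }[X_i,1],\text{ and strictly decreasing on }[V_i,X_i].
\end{equation}

The existence theorem of \citet{hota2018} is stated under the following conditions.

\begin{assumption}\label{as:cost}
Every player with $\lambda_i>\min w_i'$ satisfies (1) $X_i-V_i>1/d_i$, (2) $V_i<1/d_i$, and (3) $w_i(1/d_i)<c_i/L_i$.
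\end{assumption}

\section{Pure Nash Equilibria in Total Effort Games}

We first show that each player brings her attack probability as close to $X_i$ as she can.

\begin{lemma}\label{lem:br}
Under Assumptions~\ref{as:shape} and~\ref{as:cost}(3), player $i$ has a unique best response to any investments of her neighbors. It is the investment that minimizes $|p_i-X_i|$, namely
\[
s_i=\min\big\{1,\max\{0,\,d_i(1-X_i)-\bar s_{-i}\}\big\}.
\]
\end{lemma}

\begin{proof}
We omit the index $i$. If $\lambda\le\min w'$, then $F$ is strictly increasing and $X=0$, so the claim holds. Otherwise, Assumption~\ref{as:cost}(3) and \eqref{eq:shape} give
\begin{equation}\label{eq:key}
F(1/d)=w(1/d)-c/L<0=F(0)\le F(x)\qquad\text{for all }x\in[0,V].
\end{equation}
In particular $V<1/d$. If $I$ contains a point $x<V$, then by \eqref{eq:reach} it also contains $1/d$, where $F$ is smaller, and $V$, which is closer to $X$. Thus, in minimizing either $F(p)$ or $|p-X|$ over $I$, we may restrict to $I\cap[V,1]$. On $[V,1]$ both functions strictly decrease up to $X$ and strictly increase after it, so they have the same unique minimizer on this subinterval.
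\end{proof}

The next statement contains Theorem~1 of \citet{hota2018}.

\begin{theorem}\label{thm:exist}
Every Total Effort game that satisfies Assumptions~\ref{as:shape} and~\ref{as:cost}(3) has a PNE. The weighting functions, costs and losses may differ among the players.
\end{theorem}

\begin{proof}
Let $t_i=d_i(1-X_i)$, and let $\mathbf s^*$ minimize
\[
Q(\mathbf s)=\sum_{i=1}^n(s_i-t_i)^2+2\sum_{\{i,j\}\in\mathcal E}s_is_j
\]
over $[0,1]^n$. Up to terms that do not involve $s_i$, the function $Q$ equals
\[
(s_i+\bar s_{-i}-t_i)^2=d_i^2(p_i-X_i)^2 .
\]
Therefore each $s_i^*$ minimizes $|p_i-X_i|$ given the other investments. By Lemma~\ref{lem:br}, it is a best response.
\end{proof}

\begin{remark}
The proof identifies exactly when the conclusion of Lemma~\ref{lem:br} holds for a player with $\lambda>\min w'$. Any $q\in(0,1/d]$ with $F(q)<0$ can take the place of $1/d$ in the argument. If there is no such $q$ and all her neighbors invest $1$, then $I=[0,1/d]$ and $p=0$ is optimal, although it is not the point of $I$ closest to $X$.
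\end{remark}

\section{Effects of Network Structure}\label{sec:network}

In this section all players share the same $w$, $c$ and $L$. For real $d$ with $dc/L>\min w'$, let $X(d)$ be the solution of $w'(x)=dc/L$ in $(x_{\min},1)$.

\subsection{Upper bound on the average attack probability}

Write $\Phi(\mathbf s)=\frac1n\sum_ip_i$ and $d_{\avg}=\frac1n\sum_id_i$. The bound involves the condition that no player's target investment $t_i$ exceeds what she can supply alone:
\begin{equation}\label{eq:target}
d_i(1-X_i)\le1\qquad\text{for every }i.
\end{equation}

\begin{theorem}\label{thm:bound}
Suppose that the players are identical, that Assumptions~\ref{as:shape} and~\ref{as:convex}(2) hold, and that $d_ic/L>\min w'$ for every $i$. Then $\frac1n\sum_iX_i\le X(d_{\avg})$, and every PNE $\mathbf s^*$ has $p_i\le\max\{X_i,1-1/d_i\}$ for all $i$. If \eqref{eq:target} also holds, then
\[
\Phi(\mathbf s^*)\le\frac1n\sum_{i=1}^nX_i\le X(d_{\avg}).
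\]
\end{theorem}

\begin{proof}
By Jensen's inequality,
\[
w'\Big(\frac1n\sum_iX_i\Big)\le\frac1n\sum_iw'(X_i)=\frac{d_{\avg}c}{L}=w'\big(X(d_{\avg})\big).
\]
This gives the first claim, because $w'$ is strictly increasing on $(x_{\min},1)$. If $p_i>X_i$ at a PNE, then by \eqref{eq:shape} player $i$ would gain from lowering $p_i$ slightly. So she must already invest $1$, and $p_i\le1-1/d_i$. Finally, \eqref{eq:target} says that $1-1/d_i\le X_i$.
\end{proof}

The use of Jensen's inequality is due to \citet{hota2018}, as is the observation that regular graphs attain the bound. Indeed, if all $d_i$ equal $d$ and Assumption~\ref{as:cost}(3) holds, the profile $s_i=1-X(d)$ has $p_i=X(d)$ for all $i$, and it is a PNE by Lemma~\ref{lem:br}.

\begin{remark}\label{rem:target}
In \citet{hota2018}, the inequality $\Phi(\mathbf s^*)\le\frac1n\sum_iX_i$ is proved in Proposition~6 under the strict form of \eqref{eq:target}. It is then repeated in Theorem~2 without this condition. With the condition restored, that theorem is contained in Theorem~\ref{thm:bound}. Without it, the statement is false in general (Example~\ref{ex:counter}). The omission is harmless for Prelec functions, for which \eqref{eq:target} follows from the other hypotheses (Appendix~\ref{app:prelec}).
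\end{remark}

\subsection{Graphs with the smallest bound}

Proposition~7 of \citet{hota2018} is proved by passing to a spanning tree and moving leaves one at a time. The standard comparison of a concave function with its chord gives it directly.

\begin{proposition}
Suppose that there are $n\ge3$ identical players, that Assumptions~\ref{as:shape} and~\ref{as:convex}(2) hold, and that $2c/L>\min w'$. Then the star minimizes $\sum_iX(d_i)$ over connected graphs on $n$ nodes.
\end{proposition}

\begin{proof}
The inverse of a strictly increasing convex function is increasing and concave, so $X(\cdot)$ is nondecreasing and concave on $[2,n]$. Let $\ell$ be the affine function that agrees with it at $2$ and $n$. A connected graph has $2\le d_i\le n$ and $\sum_id_i=n+2|\mathcal E|\ge n+2(n-1)$. Since $\ell$ is nondecreasing,
\[
\sum_iX(d_i)\ge\sum_i\ell(d_i)\ge\ell(n)+(n-1)\ell(2)=X(n)+(n-1)X(2),
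\]
which is the value for the star.
\end{proof}

\section{Numerical Examples}

Both examples use the increasing weighting function
\[
w(x)=\tfrac1{20}\sqrt x+\tfrac{19}{20}\big(1-\sqrt{1-x}\big),\qquad
w'(x)=\frac1{40\sqrt x}+\frac{19}{40\sqrt{1-x}} .
\]
Here $w'$ is smooth and strictly convex on $(0,1)$, and it tends to infinity at both ends. Both terms of $(1-x)w'(x)$ have negative derivative, so $(1-x)w''(x)<w'(x)$. Thus $w$ satisfies Assumptions~\ref{as:shape} and~\ref{as:convex}, also in the form given by \citet{hota2018}. Moreover, $w'(1/2)=1/\sqrt2$, and $x_{\min}<1/2$ because $w''(1/2)>0$.

\begin{example}
Take two players joined by an edge, with $c/L=1/(2\sqrt2)$. Then $d_i=2$ and $X_i=1/2$, so Assumption~\ref{as:cost}(1) fails. Assumption~\ref{as:cost}(3) holds, since $w(1/2)<0.32<c/L$. Hence Theorem~\ref{thm:exist} covers games that the original theorem does not.
\end{example}

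\begin{example}\label{ex:counter}
Take the complete bipartite graph $K_{9,991}$, with $c/L=1/(10\sqrt2)$. The $991$ nodes on the large side have $d_i=10$ and $X_i=1/2$. The other nine have $d_i=992$ and $X_i>1/2$. Every node satisfies $d_ic/L>\min w'$ and
\[
w(1/d_i)\le w(1/10)<0.065<c/L .
\]
By \eqref{eq:key}, $V_i<1/d_i\le1/10$, and so $X_i-V_i>2/5>1/d_i$. All three parts of Assumption~\ref{as:cost} therefore hold.

Let the large side invest $1$ and the small side invest $0$. On the large side $I_i=[9/10,1]$ and $p_i=9/10$. On the small side $I_i=[0,1/992]$ and $p_i=1/992$. By Lemma~\ref{lem:br} this profile $\mathbf s^*$ is a PNE, and $\Phi(\mathbf s^*)>0.991\cdot0.9>8/9$. On the other hand, $d_{\avg}=18.838<20$, so
\[
w'\big(X(d_{\avg})\big)<\sqrt2<\tfrac{57}{40}<w'(8/9).
\]
It follows that $\frac1n\sum_iX_i\le X(d_{\avg})<8/9<\Phi(\mathbf s^*)$. Thus both upper bounds on $\Phi(\mathbf s^*)$ can fail when \eqref{eq:target} is dropped.
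\end{example}

\section{Discussion and Conclusion}

A player in a \emph{Total Effort} game minimizes a fixed function $F_i$ over an interval whose position is set by her neighbors. Inverse S-shaped weighting can give $F_i$ a second local minimum at $0$. However, the interval always extends at least to $1/d_i$, and Assumption~\ref{as:cost}(3) says precisely that $1/d_i$ is better than $0$. Under this condition the game has the best responses of a quadratic network game, which accounts for the existence of an equilibrium. Our argument does not address existence when some player is willing to invest fully even though all her neighbors do so and her $X_i$ is positive.

\appendix

\section{Proof Pertaining to Prelec Weighting Functions}\label{app:prelec}

This appendix justifies the last sentence of Remark~\ref{rem:target}. It is not used in the proofs above.

\begin{proposition}
Let $w$ be a Prelec function with $\alpha\in(0,1)$. If a player has $dc/L>\min w'$ and $w(1/d)<c/L$, then $d(1-X)<1$.
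\end{proposition}

\begin{proof}
For $d=1$ the claim is $X>0$, which holds. For $d\ge2$, put $a=-\ln(1-1/d)$ and $b=\ln d$. Then $1/d<a<1$, so $\ln(1/a)<b$ and $a<a^\alpha$. Using $\ln\alpha\le\alpha-1$ and $b^\alpha\le1+\alpha(b-1)$, we obtain
\begin{align*}
\ln w'(1-1/d)&=\ln\alpha+(1-\alpha)\ln(1/a)+a-a^\alpha\\
&<(1-\alpha)(b-1)\le b-b^\alpha=\ln\big(d\,w(1/d)\big)<\ln(dc/L).
\end{align*}
Since $w'\ge dc/L$ on $[X,1)$, it follows that $1-1/d<X$.
\end{proof}

\end{document}
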